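# Adaptive $L_p$ ($0<p<1$) Regularization: A Short Proof of the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, He, Wu, Jin and Lu stated that a two-step adaptive $L_p$ estimator has the oracle property in sparse linear regression with far more covariates than observations. We give a short proof in which the nonconvex objective is only compared with its values at two points: the origin and the least squares fit. No exact threshold, preliminary convergence rate or first-order condition for the penalized estimator is needed. One tuning condition in the original statement has two readings. The theorem holds under one and is false under the other, and we determine exactly when its conclusion holds.

**Keywords:** Adaptive $L_p$ regularization · Bridge estimator · Oracle property · Variable selection · Asymptotic normality

## 1 Introduction

A sparse regression method has to decide which covariates matter and to estimate their effects. In the terminology of Fan and Li [1], it has the oracle property if, in large samples,

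- it finds the true set of covariates with high probability, and
- its estimates on that set have the limit law of least squares in the true submodel.

Let $\mathbf y=\mathbf X\beta_0+\epsilon$ be a linear model with $n$ observations and $l_n$ covariates. For the $L_p$, or bridge, penalty, Knight and Fu [2] developed the asymptotic theory with $l_n$ fixed. Huang, Horowitz and Ma [3] reached $l_n\gg n$ in two steps: they select covariates by penalized marginal regressions and then refit on the selected set. Shi et al. [4] added adaptive weights of the kind used in [5, 6]. They stated the oracle property of the resulting estimator as their Theorems 3.3 and 3.4, without proofs.

The closest proof we know is that of [3] for unit weights, whose route is also followed in recent work [7]. For selection, it uses the exact scalar threshold of [2]. For normality, it proves consistency, obtains a convergence rate by a peeling argument, and then expands the first-order conditions. In fixed dimension, Suzuki and Yoshida [8] obtain the rate more quickly from the chord inequality
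$$|z|^p-|t|^p\le |z|^{p-1}|t-z|\qquad(z\ne0),\tag{1.1}$$
with $z$ a true coefficient. They too then differentiate the objective to get the limit law. For $p=1$, Zou and Zhang [9, (6.1)–(6.3)] compare the estimator directly with the fit that has no $L_1$ penalty.

In this paper we combine the last two ideas, by applying (1.1) at the least squares fit. There the loss has no linear term, so no noise term appears, and one line shows that every global minimizer is within $o_p(n^{-1/2})$ of the oracle estimator. That line replaces the consistency proof, the rate and the expansion. For selection we keep the outline of [3], but two evaluations of the objective replace the exact threshold. The only substantial outside results are the sub-Gaussian Hoeffding inequality and the Lindeberg central limit theorem.

One qualification is needed. Condition (B7)(ii) of [4] involves $l_n$, a symbol used there for the number of covariates both before and after selection. With the second meaning, Theorem 3.4 of [4] follows from our proof. With the first meaning it is false. A separate converse shows that our proof covers every case in which its hypotheses and conclusion both hold.

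## 2 Preliminaries

The design $\mathbf X=(x_{ij})$ is deterministic, with $\sum_i x_{ij}=0$ and $\sum_i x_{ij}^2=n$ for every $j$. Centering $\mathbf y=(Y_1,\dots,Y_n)^\top$ therefore changes none of the estimators below.

Let $J_{1n}$ be the support of $\beta_0$ and $J_{0n}$ its complement, of sizes $k_n\ge1$ and $m_n$. The restrictions to $J_{1n}$ of $\beta_0$ and of the $i$th row of $\mathbf X$ are the column vectors $\beta_{01}$ and $\mathbf x_{i1}$. Put
$$\Sigma_{n1}=\frac1n\sum_{i=1}^n\mathbf x_{i1}\mathbf x_{i1}^\top,\qquad b_{1n}=\min_{j\in J_{1n}}|\beta_{0j}|.$$
We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and "w.h.p." means with probability tending to one.

**Definition 2.1** (*Oracle Property*). An estimator $\hat\beta_n$, with restriction $\hat\beta_{n1}$ to $J_{1n}$, has the oracle property if its support is $J_{1n}$ w.h.p. and
$$n^{1/2}s_n^{-1}\alpha_n^\top(\hat\beta_{n1}-\beta_{01})=Z_n+o_p(1)\to_d N(0,1)\tag{2.1}$$
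for every deterministic sequence $\alpha_n\in\mathbb R^{k_n}$ with $0<\|\alpha_n\|_2\le1$. Here $\sigma^2$ is the error variance and
$$s_n^2=\sigma^2\alpha_n^\top\Sigma_{n1}^{-1}\alpha_n,\qquad Z_n=n^{-1/2}s_n^{-1}\sum_{i=1}^n\epsilon_i\,\alpha_n^\top\Sigma_{n1}^{-1}\mathbf x_{i1}.$$

**Definition 2.2** (*Zero Consistency* [4, 6]). An estimator $\tilde\beta_n$ is zero consistent with rate $R_n\to\infty$ if there are constants $c,c'>0$ such that w.h.p.
$$\min_{j\in J_{1n}}|\tilde\beta_{nj}|\ge c\,b_{1n},\qquad \max_{j\in J_{0n}}|\tilde\beta_{nj}|\le c'/R_n.$$

## 3 Methods

Fix $0<p<1$ and $\gamma>0$. As in Definition 2.2 and Algorithm 1 of [4], the initial estimator and the weights are
$$\tilde\beta_{nj}=\frac1n\sum_{i=1}^n x_{ij}Y_i,\qquad \omega_{nj}=|\tilde\beta_{nj}|^{-\gamma}.$$
An infinite weight forces the corresponding coefficient to be zero. Other initial estimators are treated in Remark 4.6.

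For a deterministic $\lambda_n>0$, the first-step estimator $\bar\beta_n$ is any global minimizer of
$$U_n(\beta)=\sum_{j=1}^{l_n}\sum_{i=1}^n(Y_i-x_{ij}\beta_j)^2+\lambda_n\sum_{j=1}^{l_n}\omega_{nj}|\beta_j|^p.$$
The conditions for this step are as follows.

- **(B1)** The errors are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2>0$, and $\mathbb P(|\epsilon_1|>x)\le Ke^{-Cx^2}$ for some $K,C>0$ and all $x>0$.
- **(B2)** $\tilde\beta_n$ is zero consistent with rate $R_n$.
- **(B3)** (i) For some $c_9>0$ and all large $n$, $|n^{-1/2}\sum_i x_{ij}x_{ik}|\le c_9$ whenever $j\in J_{0n}$ and $k\in J_{1n}$. (ii) For some $\xi_0>0$, $\min_{j\in J_{1n}}|\mathbb E\tilde\beta_{nj}|>2\xi_0b_{1n}$.
- **(B4)** With $T_n=(\lambda_n n^{-p/2}R_n^\gamma)^{1/(2-p)}$: (i) $\lambda_n/n\to0$ and $k_n=o(T_n)$; (ii) $\log m_n=o(T_n^2)$.
- **(B5)** (i) There are constants with $0<b_1\le|\beta_{0j}|\le b_2$ for all $j\in J_{1n}$. (ii) $k_ne^{-Cn}\to0$.

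**Theorem 3.3.** *Under (B1)–(B5), the support of $\bar\beta_n$ is $J_{1n}$ w.h.p.*

Let $\hat J_n$ be the support of $\bar\beta_n$. For a deterministic $\lambda_n^*\ge0$, the final estimator $\hat\beta_n$ is any global minimizer of
$$\tilde U_n(\beta)=\|\mathbf y-\mathbf X\beta\|_2^2+\lambda_n^*\sum_{j\in\hat J_n}\omega_{nj}|\beta_j|^p$$
among vectors vanishing outside $\hat J_n$. Two further conditions concern this step.

- **(B6)** (i) The eigenvalues of $\Sigma_{n1}$ lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$. (ii) $n^{-1/2}\max_i\|\mathbf x_{i1}\|_2^2\to0$.
- **(B7)** (i) $k_n(1+\lambda_n^*)/n\to0$. (ii) $\delta_n:=\lambda_n^*(k_n/n)^{1/2}\to0$.

Since $k_n=n^{-1}\sum_i\|\mathbf x_{i1}\|_2^2$, condition (B6)(ii) gives $k_n=o(\sqrt n)$.

**Theorem 3.4.** *Under (B1)–(B7), $\hat\beta_n$ has the oracle property.*

**Relation to the printed statements.** We have corrected some evident misprints in [4]. Condition (B2) concerns the initial estimator, the exponent of $R_n$ in (B4) is the weight exponent $\gamma$, and the limit missing from (B6)(ii) is $0$. The centering and powers of $n$ in (2.1) are those of [3].

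The substantive point is (B7)(ii), which we have written as in [3]. In [4] it reads
$$\lambda_n^*\,(k_n/l_n\sqrt n)^{1/2}\to0.\tag{3.1}$$
Whether $\sqrt n$ belongs to the numerator or the denominator, $\delta_n$ is at most $(l_n/\sqrt n)^{1/2}$ times the left side of (3.1). Algorithm 1 of [4] resets $l_n$ to the number of selected covariates, which w.h.p. is $k_n=o(\sqrt n)$. With that meaning, (3.1) implies our (B7)(ii). The other meaning is settled in Sect. 4.3.

Both theorems come from the following deterministic lemma.

**Lemma 3.5.** *Let $\Sigma$ be a symmetric $k\times k$ matrix with eigenvalues at least $\tau>0$, let $z\in\mathbb R^k$, and let $\mu_1,\dots,\mu_k\in[0,\infty)$. Let $t$ be a global minimizer of*
$$Q(v)=\|v-z\|_\Sigma^2+\sum_{j=1}^k\mu_j|v_j|^p.$$

*(a) If no $z_j$ vanishes, then $\|t-z\|_\Sigma\le M\sqrt{k/\tau}$, where $M=\max_j\mu_j|z_j|^{p-1}$.*

*(b) Let $k=1$ and $\Sigma=1$. Then $t\ne0$ if $\mu_1<|z|^{2-p}$, and $t=0$ if $\mu_1>|2z|^{2-p}$.*

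*Proof.* (a) For $r\ge0$ we have $1-r^p\le|1-r|$, because $r^p\ge r$ on $[0,1]$ and the left side is negative for $r>1$. Taking $r=|t_j/z_j|$ gives (1.1) in each coordinate. Hence $Q(t)\le Q(z)$ yields
$$\|t-z\|_\Sigma^2\le\sum_j\mu_j\big(|z_j|^p-|t_j|^p\big)\le M\|t-z\|_1\le M\sqrt{k/\tau}\,\|t-z\|_\Sigma .$$

(b) If $\mu_1<|z|^{2-p}$, then $Q(z)<Q(0)$, so $t\neq0$. For the second claim, suppose $t\ne0$. From $Q(t)\le Q(0)$ we get $t^2+\mu_1|t|^p\le|2z||t|$. Thus $|t|\le|2z|$, and $\mu_1\le|2z||t|^{1-p}\le|2z|^{2-p}$. ∎

## 4 Results

Sections 4.1 and 4.2 prove the two theorems. They do not depend on Sect. 4.3, which shows that (B7)(ii) cannot be weakened.

### 4.1 Variable Selection

We use Hoeffding's inequality in the following form [10, Proposition 2.5.2 and Theorem 2.6.3]. Under (B1), there is $\kappa=\kappa(K,C)>0$ such that, for every deterministic unit vector $u\in\mathbb R^n$ and every $x>0$,
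$$\mathbb P(|u^\top\epsilon|>x)\le2e^{-\kappa x^2}.\tag{4.1}$$

*Proof of Theorem 3.3.* Up to an additive constant, $U_n/n$ is the sum over $j$ of
$$(\beta_j-\tilde\beta_{nj})^2+(\lambda_n\omega_{nj}/n)|\beta_j|^p.$$
By Lemma 3.5(b),
$$\frac{|\tilde\beta_{nj}|^{2-p}}{\omega_{nj}}>\frac{\lambda_n}{n}\ \Longrightarrow\ j\in\hat J_n,
\qquad
\frac{|2\tilde\beta_{nj}|^{2-p}}{\omega_{nj}}<\frac{\lambda_n}{n}\ \Longrightarrow\ j\notin\hat J_n.\tag{4.2}$$
By (B2), w.h.p. the first ratio is at least $(cb_1)^{2-p+\gamma}$ for all $j\in J_{1n}$. Since $\lambda_n/n\to0$, all these indices are selected w.h.p.

For $j\in J_{0n}$, conditions (B3)(i) and (B5)(i) give
$$\sqrt n\,|\tilde\beta_{nj}|\le c_9b_2k_n+\Big|n^{-1/2}\sum_i x_{ij}\epsilon_i\Big|.$$
By (B4), the first term is $o(T_n)$ and $T_n\to\infty$. For each $\eta>0$, the probability that the second term exceeds $\eta T_n$ for some $j\in J_{0n}$ is at most $2m_ne^{-\kappa\eta^2T_n^2}\to0$. Thus $\max_{J_{0n}}|\tilde\beta_{nj}|=o_p(T_n/\sqrt n)$. Together with (B2), this gives
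$$\max_{j\in J_{0n}}\frac{|2\tilde\beta_{nj}|^{2-p}}{\omega_{nj}}
=o_p\big((T_n/\sqrt n)^{2-p}R_n^{-\gamma}\big)=o_p(\lambda_n/n).$$
By (4.2), w.h.p. no index of $J_{0n}$ is selected. ∎

### 4.2 Asymptotic Normality

*Proof of Theorem 3.4.* Write $\Sigma=\Sigma_{n1}$. The least squares estimator in the true submodel is
$$z=\beta_{01}+n^{-1}\Sigma^{-1}\sum_i\epsilon_i\mathbf x_{i1}.$$
The left side of (2.1) equals $Z_n+r_n$, where $r_n=n^{1/2}s_n^{-1}\alpha_n^\top(\hat\beta_{n1}-z)$. Moreover,
$$\mathbb E\|z-\beta_{01}\|_2^2=\frac{\sigma^2}{n}\operatorname{tr}\Sigma^{-1}\le\frac{\sigma^2k_n}{n\tau_1}\to0.\tag{4.3}$$

By Theorem 3.3, (4.3) and (B2), w.h.p. we have $\hat J_n=J_{1n}$, and $|z_j|\ge b_1/2$ and $\omega_{nj}\le(cb_1)^{-\gamma}$ for all $j\in J_{1n}$. On this event, Pythagoras' theorem shows that $\tilde U_n/n$ is, up to an additive constant, the function $Q$ of Lemma 3.5 with $\mu_j=\lambda_n^*\omega_{nj}/n$. The Cauchy–Schwarz inequality and Lemma 3.5(a) give, simultaneously for all $\alpha_n$,
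$$|r_n|\le\frac{\sqrt n}{\sigma}\|\hat\beta_{n1}-z\|_\Sigma
\le\frac{(cb_1)^{-\gamma}(b_1/2)^{p-1}}{\sigma\sqrt{\tau_1}}\;\delta_n.\tag{4.4}$$
Hence $r_n=o_p(1)$ by (B7)(ii).

What remains is the classical limit theorem for least squares. We have $Z_n=\sum_iw_i\epsilon_i$ with $w_i=n^{-1/2}s_n^{-1}\alpha_n^\top\Sigma^{-1}\mathbf x_{i1}$, and $\sigma^2\sum_iw_i^2=1$. By Cauchy–Schwarz and (B6),
$$w_*^2:=\max_iw_i^2\le\frac{\max_i\|\mathbf x_{i1}\|_2^2}{n\sigma^2\tau_1}\to0.$$
So for every $\eta>0$,
$$\sum_i\mathbb E\big[w_i^2\epsilon_i^2\,\mathbf 1\{|w_i\epsilon_i|>\eta\}\big]\le\sigma^{-2}\,\mathbb E\big[\epsilon_1^2\,\mathbf 1\{|\epsilon_1|>\eta/w_*\}\big]\to0.$$
This is Lindeberg's condition, and therefore $Z_n\to_dN(0,1)$. ∎

**Remark 4.6** (*Other initial estimators*). Suppose the weights are built from another estimator that is zero consistent with rate $R_n$, while $\tilde\beta_{nj}$ still denotes the marginal coefficient. The rule (4.2) and all bounds on the weights are unchanged. Only the lower bound on $|\tilde\beta_{nj}|$ for $j\in J_{1n}$ needs a new source. By (B3)(ii) and (4.1),
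$$\mathbb P\Big(\min_{j\in J_{1n}}|\tilde\beta_{nj}|<\xi_0b_1\Big)\le2k_ne^{-\kappa\xi_0^2b_1^2n}.$$
This tends to zero under (B5)(ii), with its constant taken to be $\kappa\xi_0^2b_1^2$, and automatically under (B6). Both proofs then apply as written. For marginal weights, (B3)(ii) and (B5)(ii) are not needed.

### 4.3 Sharpness of the Tuning Condition

We return to the weights of Sect. 3.

**Proposition 4.7.** *Under (B1)–(B6) and (B7)(i), $\hat\beta_n$ has the oracle property if and only if $\delta_n\to0$.*

*Proof.* Sufficiency is Theorem 3.4. For necessity, note that (4.3), (4.4) and the limit law of $Z_n$ were obtained without (B7).

By (B7)(i), $\delta_n/\sqrt n\to0$, so $\|\hat\beta_{n1}-\beta_{01}\|_2=o_p(1)$. Thus w.h.p. $\hat\beta_{n1}$ has the same sign vector $e$ as $\beta_{01}$, and all entries of $\hat\beta_{n1}$ and $z$ are at most $2b_2$ in absolute value. We work on this event, intersected with $\{\hat J_n=J_{1n}\}$. The derivative of $\tilde U_n$ at $\hat\beta_{n1}$ in the direction $e$ vanishes, so
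$$2n\,e^\top\Sigma(\hat\beta_{n1}-z)=-p\lambda_n^*\sum_{j\in J_{1n}}\omega_{nj}|\hat\beta_{nj}|^{p-1}.$$

The normal equations say that $(\tilde\beta_{nj})_{j\in J_{1n}}=\Sigma z$. The average of $\tilde\beta_{nj}^2$ over $J_{1n}$ is therefore at most $(2\tau_2b_2)^2$. Convexity of $x\mapsto x^{-\gamma/2}$ then gives $\sum_{J_{1n}}\omega_{nj}\ge k_n(2\tau_2b_2)^{-\gamma}$.

Choose the deterministic vector $\alpha_n=\Sigma e/\|\Sigma e\|_2$. Since $\|e\|_\Sigma\le\sqrt{\tau_2k_n}$, w.h.p.
$$r_n=\frac{\sqrt n\,e^\top\Sigma(\hat\beta_{n1}-z)}{\sigma\|e\|_\Sigma}\le-L\delta_n,
\qquad L=\frac{p\,(2b_2)^{p-1}(2\tau_2b_2)^{-\gamma}}{2\sigma\sqrt{\tau_2}}.$$
If $\delta_n\ge\delta>0$ along a subsequence, then along it
$$\liminf\mathbb P(Z_n+r_n\le0)\ge\mathbb P\big(N(0,1)\le L\delta\big)>\tfrac12,$$
and (2.1) fails. ∎

**Example 4.8.** For $n\ge4$, choose mutually orthogonal centered vectors $u_1,u_2,u_3\in\mathbb R^n$ of length $\sqrt n$. Let the columns of $\mathbf X$ be $u_1$, $(u_1+\sqrt3\,u_2)/2$ and $n^3$ copies of $u_3$. Take standard normal errors and
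$$\beta_0=(1,2,0,\dots,0)^\top,\qquad R_n=n^{1/4},\qquad\lambda_n=\lambda_n^*=n^{3/4}.$$

The first two marginal coefficients have means $2$ and $5/2$ and variance $1/n$. All the others equal a single $N(0,1/n)$ variable. The eigenvalues of $\Sigma_{n1}$ are $1/2$ and $3/2$, and $T_n^{2-p}\ge n^{1/4}$. To secure (B6)(ii), let the $i$th entries of $u_1$ and $u_2$ be $\sqrt2\cos(2\pi i/n)$ and $\sqrt2\sin(2\pi i/n)$. Then (B1)–(B6) and (B7)(i) hold.

With $l_n=n^3+2$, the left side of (3.1) is $O(n^{-1/2})$ for either placement of $\sqrt n$. However, $\delta_n=\sqrt2\,n^{1/4}\to\infty$. By Proposition 4.7, Theorem 3.4 of [4] is false if $l_n$ in (3.1) counts all the original covariates.

## 5 Concluding Remarks

The oracle property of the two-step adaptive $L_p$ estimator rests on two comparisons. Comparison with the origin removes the irrelevant covariates. Comparison with the least squares fit keeps the relevant ones and bounds the standardized effect of the penalty by a constant times $\lambda_n^*(k_n/n)^{1/2}$. Under the remaining conditions, the vanishing of this quantity is also necessary. Like the theorems of [3, 4], these results concern global minimizers, and they do not assert that a particular algorithm finds one.
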